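# Stabilized SQP Method near Critical Lagrange Multipliers: A Threshold for the Stabilization Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superlinear convergence theory of the stabilized SQP method for convex piecewise linear-quadratic composite problems requires a noncritical Lagrange multiplier. We ask whether this requirement can be traded for a larger dual stabilization parameter. Let the parameter be proportional to $r^\theta$, where $r$ is the KKT residual, and let the subdifferential of the modeling function have a locally affine graph. We show that $\theta=1/2$ is a threshold at simple critical multipliers. For $1/2<\theta\le1$, an open set of starting points is attracted to critical multipliers at the linear rate $1/2$. For $0<\theta<1/2$, every sequence that stays near the multiplier converges, and for almost every starting point it can do so only superlinearly. The last statement needs two nondegeneracy conditions on the formulation. A counterexample shows that, without the first, no choice of positive parameters helps. For analytic data, both can be enforced by moving a quadratic term into the modeling function.

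## 1 Introduction

We study the stabilized sequential quadratic programming (sSQP) method for the composite problem
$$\min_{x\in\mathbb R^n}\ \varphi(x)+g(\Phi(x)),\tag{1.1}$$
where $\varphi:\mathbb R^n\to\mathbb R$ and $\Phi:\mathbb R^n\to\mathbb R^m$ are $C^\infty$ and $g$ is convex piecewise linear-quadratic (CPLQ). Equality constraints correspond to $g=\delta_{\{0\}}$. Put $L(x,y)=\varphi(x)+\langle y,\Phi(x)\rangle$. Given $(x^k,y^k)$ and a stabilization parameter $\sigma_k>0$, the next iterate is a solution $(x,y)$ of
$$\begin{cases}0=\nabla\varphi(x^k)+\nabla^2_{xx}L(x^k,y^k)(x-x^k)+\nabla\Phi(x^k)^*y,\\ y\in\partial g\big(\Phi(x^k)+\nabla\Phi(x^k)(x-x^k)-\sigma_k(y-y^k)\big).\end{cases}\tag{1.2}$$

The method goes back to Wright [12] and Hager [3]. For nonlinear programs, Fernández and Solodov [1] proved superlinear convergence under the second-order sufficient condition (SOSC) alone. For equality constraints, Izmailov and Solodov [7] weakened the SOSC to noncriticality of the multiplier. Hang and Sarabi [4] extended both results to (1.1), the second for polyhedral $g$ under a relative interior condition. The primal rate is studied in [14].

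Critical multipliers cannot be dismissed as rare, because they attract Newton-type methods and slow them down [8]. For sSQP this was documented in [6]. Building on Griewank [2], Izmailov, Kurennoy and Solodov [5] proved attraction from open sets, under 2-regularity and with a stabilization small enough for the step to be a perturbed Newton step. Modified stabilizations have been proposed in response [9]. We know of no result showing that a choice of $\sigma_k$ removes the attraction.

In [4], $\sigma_k$ may be any quantity comparable to the distance $d$ from the iterate to the solution set. Near a noncritical multiplier, one such quantity is the residual
$$r(x,y)=\big(\|\nabla_xL(x,y)\|^2+\|\Phi(x)-\operatorname{prox}_g(\Phi(x)+y)\|^2\big)^{1/2}.$$
Near a critical multiplier, $r$ can be as small as $d^2$. The usual choice $\sigma=r$ then violates two hypotheses of [4] at once: noncriticality and the lower bound on $\sigma$. *Is the slow convergence caused by the multiplier, or only by too little stabilization?*

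We answer this question for the rule
$$\sigma=\kappa r^\theta,\qquad \kappa>0,\quad 0<\theta\le1,\tag{1.3}$$
which is of the kind used in [13]. There are three main findings.

* **For $\theta<1/2$, slow convergence is exceptional.** Under two conditions on the critical directions, a sequence that converges at least linearly converges superlinearly (Theorem 3.1). Near a simple critical multiplier, all slow sequences end up on four Lipschitz hypersurfaces (Theorem 3.6). This yields the almost-everywhere statement in Theorem 5.2.
* **For $\theta>1/2$, it is not.** There is an open set of starting points from which the convergence is linear for $\theta>1/2$ and superlinear for $\theta<1/2$ (Theorem 4.1 and Proposition 4.2). We do not assume 2-regularity, which fails at every simple critical multiplier once the multiplier set has dimension two or more.
* **The formulation matters.** Some problems trap the method for every choice of positive parameters (Example 4.3). The CPLQ framework lets us remove this obstruction without changing the objective in (1.1) (Corollary 5.3).

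The strategy of pulling back a null stable set is the one used in [11] for saddle points of first-order methods, and the invariant cone argument is classical [10, Section 6.2]. Here the limits are nonisolated, and the iteration map is neither smooth nor hyperbolic at them. The main work is to find coordinates in which the instability becomes visible.

Section 2 sets up the notation. Sections 3 and 4 treat large and small parameters, respectively, and Section 5 contains the convergence theorem.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean unless marked otherwise, and $P_S$ is the projection onto a subspace $S$. The letter $C$ denotes a positive constant that may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. A superscript $+$ refers to the next iterate.

A *Lipschitz hypersurface* is a set that, in smooth local coordinates, lies in the graph of a Lipschitz function of all but one of the coordinates. Such a set has measure zero. Termination at a KKT pair counts as Q-superlinear convergence, so in the proofs we assume $r>0$ along the iterates.

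### 2.2 A Smooth Form of the sSQP Iteration

Fix a KKT pair $\bar z=(\bar x,\bar y)$, so that $\nabla_xL(\bar z)=0$ and $\bar y\in\partial g(\Phi(\bar x))$. Throughout, we assume the following.

**(A1)** There are a subspace $\mathcal Y\subset\mathbb R^m$ and a self-adjoint positive semidefinite operator $Q$ on $\mathcal Y$ such that, for $(q,y)$ near $(\Phi(\bar x),\bar y)$,
$$y\in\partial g(q)\iff y-\bar y\in\mathcal Y\ \text{ and }\ P_{\mathcal Y}(q-\Phi(\bar x))=Q(y-\bar y).$$

If $g$ is polyhedral and $\bar y\in\operatorname{ri}\partial g(\Phi(\bar x))$, the reduction lemma gives (A1) with $Q=0$ and $\mathcal Y$ the orthogonal complement of the critical cone [4, Sections 2.2 and 4]. For equality constraints, (A1) holds globally, that is, for all $(q,y)$.

On $\mathbb A=\mathbb R^n\times(\bar y+\mathcal Y)$ define
$$\mathcal L(x,y)=\varphi(x)+\langle y,\Phi(x)-\Phi(\bar x)\rangle-\tfrac12\langle Q(y-\bar y),y-\bar y\rangle,\qquad F=\nabla\mathcal L,$$
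and let $\Pi(u,w)=(0,w)$. Near $\bar z$, the iterates of (1.2) lie in $\mathbb A$ after one step, and on $\mathbb A$ the system (1.2) becomes
$$F(z)+(\nabla F(z)-\sigma\Pi)(z^+-z)=0.\tag{2.1}$$
A sequence in $\mathbb A$ obeying (2.1) is called a *run*. By (A1), $r=\|F\|_*$, where $\|(u,w)\|_*=\|(u,(I+Q)^{-1}w)\|$.

Let $E=\{(0,w): w\in\mathcal Y,\ \nabla\Phi(\bar x)^*w=0,\ Qw=0\}$, and let $Z$ be its orthogonal complement in $\mathbb R^n\times\mathcal Y$. Locally, $\bar z+E$ is the set of KKT pairs with primal part $\bar x$. Both subspaces are invariant under $\Pi$. Write
$$z=\bar z+\xi+\eta,\qquad \xi\in Z,\quad \eta\in E,\quad d=\|\xi\|.$$

The function $\mathcal L$ is affine in $\eta$. Its gradient in $\eta$ is $\Psi(\xi)=P_E(0,\Phi(x)-\Phi(\bar x))=O(d^2)$. Moreover,
$$\mathcal L(z)=\varphi(\bar x)+\tfrac12\langle M_\eta\xi,\xi\rangle+R_\eta(\xi),$$
where $M_\eta$ is self-adjoint on $Z$ and $R_\eta(\xi)=O(d^3)$ is smooth. Thus (2.1) reads
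$$M_\eta\xi^+-\sigma\Pi(\xi^+-\xi)+R'_\eta(\xi)+R''_\eta(\xi)(\xi^+-\xi)+\Psi'(\xi)^*(\eta^+-\eta)=0,\tag{2.2}$$
$$\sigma(\eta^+-\eta)=\Psi(\xi)+\Psi'(\xi)(\xi^+-\xi).\tag{2.3}$$
Put $\bar d=d+d^+$. If $z$ is near $\bar z$ and $d\le\sigma$, every solution satisfies
$$\|\eta^+-\eta\|\le C\,d\bar d/\sigma,\qquad \|M_\eta\xi^+-\sigma\Pi(\xi^+-\xi)\|\le C\,d\bar d.\tag{2.4}$$

### 2.3 Critical Multipliers

Under (A1), the definition in [4, Section 4] says that $\bar y$ is *critical* if some $u\ne0$ and $w\in\mathcal Y$ satisfy
$$\nabla^2_{xx}L(\bar z)u+\nabla\Phi(\bar x)^*w=0,\qquad P_{\mathcal Y}\nabla\Phi(\bar x)u=Qw.\tag{2.5}$$
Equivalently, $M_0$ is singular. We use two conditions, both vacuous at noncritical multipliers.

**(A2)** $\Pi v\neq0$ for all nonzero $v\in\ker M_0$.

**(A3)** $\Psi''(0)[v,v]\ne0$ for all nonzero $v\in\ker M_0$.

For equality constraints, (A2) means $\ker\nabla^2_{xx}L(\bar z)\cap\ker\nabla\Phi(\bar x)=\{0\}$. In that case (A3) holds as soon as *some* multiplier at $\bar x$ satisfies the SOSC, because (2.5) forces $\langle\nabla^2_{xx}L(\bar z)u,u\rangle=0$.

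Condition (A3) implies that
$$d^2\le Cr\quad\text{near }\bar z.\tag{2.6}$$
Indeed, if $r=o(d^2)$ along a sequence tending to $\bar z$, then any cluster point $v$ of $\xi/d$ satisfies $M_0v=0$ and $\Psi''(0)[v,v]=0$.

The critical multipliers near $\bar y$ are the zeros of the polynomial $\eta\mapsto\det M_\eta$. We call a critical $\bar y$ **simple** if this polynomial has nonzero gradient at $0$. By Jacobi's formula, this means that $\dim\ker M_0=1$ and (A3) holds. In that case the form $\nabla^3\mathcal L(\bar z)[\bar v,\cdot,\cdot]$ on $\ker\nabla F(\bar z)$ vanishes on $E\times E$ for every $\bar v$, so its rank is at most two. This is why 2-regularity fails when $\dim E\geq2$.

Let $\bar y$ be simple and satisfy (A2). The implicit function theorem gives smooth $\mu(\eta)\in\mathbb R$ and $v(\eta)\in Z$ with
$$M_\eta v=\mu\Pi v,\qquad \|\Pi v\|=1,\qquad \mu(0)=0.$$
Differentiation gives $\nabla\mu=b$, where
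$$b=\Psi''(0)[v,v]\ne0,\qquad \beta=\tfrac12\|b\|^2,\qquad c=\tfrac12R'''_\eta(0)[v,v,v].$$

The form of $M_\eta$ is uniformly nondegenerate on $W_\eta=\{e\in Z:\langle\Pi v(\eta),e\rangle=0\}$. So the nearby critical multipliers form the hypersurface $\mu=0$, and all of them are simple and satisfy (A2).

Write $\xi=sv(\eta)+e$ with $e\in W_\eta$. Then $F=\mu s\Pi v+M_\eta e+O(d^2)$, which together with (2.6) yields
$$r\asymp|\mu s|+s^2+\|e\|.\tag{2.7}$$
Fix a smooth family of linear isomorphisms $J_\eta:\mathbb R^{\dim Z-1}\to W_\eta$, and set
$$p=\mu/\sigma,\qquad h=s/\sigma,\qquad t=\mu/s,\qquad \nu=J_\eta^{-1}e/s^2,$$
the last two when $s\ne0$. In these variables,
$$F=\mu s\,\Pi v+s^2\mathcal F(s,\eta,\nu),\tag{2.8}$$
where $\mathcal F$ is smooth and its $E$-component equals $b/2$ at $s=0$.

## 3 Rates of Convergence under Large Stabilization Parameters

If (A3) holds and $\theta<1/2$ in (1.3), then (2.6) gives
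$$d/\sigma\le Cd^{1-2\theta}.\tag{3.1}$$
Our first result allows a kernel of any dimension.

**Theorem 3.1.** *Let (A2) hold. Suppose that a run converges to $\bar z$, that $\sigma_k\to0$, and that $\sum_kd_k/\sigma_k<\infty$. Then the run converges Q-superlinearly. In particular, under (A2), (A3) and (1.3) with $\theta<1/2$, every run that converges R-linearly to $\bar z$ converges Q-superlinearly.*

**Proof.** Let $V=\ker M_0$ and $W=\{e\in Z:\Pi e\perp V\}$. By (A2), $Z=V\oplus W$, and the form of $M_0$ is nondegenerate on $W$. Write $\xi=\xi_V+\xi_W$. Testing (2.4) against $V$ and $W$ gives
$$\sigma\|\xi_V^+-\xi_V\|\le C(d+\|\eta\|)\bar d,\qquad \|\xi_W^+\|=o(\bar d).$$

Suppose that $d_i\ge\gamma d_{i-1}$ for infinitely many $i$, with $\gamma\in(0,1)$. For each such $i$, let $k$ maximize $d_k$ over $k\ge i$. This gives arbitrarily large $k$ with $d_k\ge\gamma d_{k-1}$ and $d_j\le d_k$ for all $j\ge k$.

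For these $k$ we have $\|\xi^k_W\|=o(d_k)$. Put $\epsilon_k=\sum_{j\ge k}d_j/\sigma_j$. By (2.4), $\|\eta^j\|\le C\epsilon_kd_k$ for $j\ge k$. As long as $\|\xi_V^j\|\ge\|\xi_V^k\|/2$, we therefore have $\|\eta^j\|\le d_j$, and so
$$\|\xi_V^{j+1}-\xi_V^j\|\le Cd_k\,d_j/\sigma_j.$$
These increments sum to at most $C\epsilon_kd_k<\|\xi_V^k\|/2$. By induction, $\|\xi_V^j\|\ge\|\xi_V^k\|/2>0$ for all $j\geq k$, which contradicts convergence.

Hence $d_{k+1}=o(d_k)$. By (2.4), $\|\eta^k\|=o(d_k)$, and the convergence is Q-superlinear. The last assertion follows from (3.1). $\square$

**For the rest of this section, $\bar y$ is a simple critical multiplier satisfying (A2), and (1.3) holds with $\theta<1/2$.** We begin with a normal form for one step.

**Lemma 3.2.** *Let $\rho>0$ and let $\mathcal I\subset\mathbb R\setminus\{1\}$ be compact. There are smooth functions $A,B,N,G$ of the independent variables $(s,h,\sigma,\eta,p,\nu)$, defined near the set*
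$$\{s=h=\sigma=0,\ \eta=0,\ p\in\mathcal I,\ \|\nu\|\le\rho\},$$
*with the following property. For $z$ near $\bar z$ with $s\ne0$, $p\in\mathcal I$ and $\|\nu\|\le\rho$, equation (2.1) has a unique solution, and*
$$s^+=s\,\frac{1+hA}{1-p},\qquad \mu^+=\mu+shB,\qquad \eta^+=\eta+shN,\qquad \nu^+=G.\tag{3.2}$$
*At $s=h=\sigma=0$, the four functions do not depend on $\nu$, and*
$$A=c\,\frac{1+p}{1-p},\qquad B=\beta\,\frac{1+p}{1-p}.$$

**Proof.** Substitute $\xi=s(v+sJ\nu)$, $\xi^+=s(av+sJ\nu')$ and $\eta^+=\eta+shN$, with $v$ and $J$ evaluated at $\eta$.

After division by $s^2$, equation (2.3) expresses $N$ as an affine function of $(a,\nu')$ with smooth coefficients. At $s=0$ it reads $N=(a-\frac12)b$.

The last three terms of (2.2) equal $s^2\Gamma$, where $\Gamma$ is affine in $(a,\nu',N)$ with smooth coefficients. At $s=h=0$ we have $\Gamma=(a-\frac12)R'''_\eta(0)[v,v]$. Testing (2.2) against $v$ and $W_\eta$ gives
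$$(1-p)a=1+h\langle\Gamma,v\rangle,\qquad J^*M_\eta J\nu'-\sigma J^*\Pi J(\nu'-\nu)+J^*\Gamma=0.$$

At $s=h=\sigma=0$, this linear system for $(a,N,\nu')$ is block triangular, nonsingular and independent of $\nu$. Its solution is therefore smooth nearby.

Finally, $v(\eta^+)-v(\eta)$ is $sh$ times a smooth function. Passing to the frame at $\eta^+$ thus changes $sa$ and $s^2J\nu'$ by $s^2h$ times smooth functions. This gives (3.2), with $A=\langle\Gamma,v\rangle$ and $B=\langle b,N\rangle$ at $s=0$. $\square$

Since $p=th$, formula (3.2) implies
$$s^+-s=sh\,\frac{A+t}{1-p},\qquad t^+-t=h\,\frac{(1-p)B-At-t^2}{1+hA}.\tag{3.3}$$

To handle the remaining values of $p$, write $\xi^+=\hat sv(\eta)+\hat e$ with $\hat e\in W_\eta$. By (2.4),
$$(1-p)\hat s=s+O(d\bar d/\sigma),\qquad \|\hat e\|\le C(\sigma\|e\|+d\bar d).\tag{3.4}$$
If $z^+$ is also near $\bar z$, then
$$|s^+-\hat s|+\|e^+-\hat e\|\le C\bar d^{\,2},\qquad |\mu^+-\mu|\le Cd\bar d/\sigma.\tag{3.5}$$
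In the next two proofs, $o(1)$ denotes a quantity that tends to zero uniformly as the neighborhood of $\bar z$ shrinks. For example, $d/\sigma=o(1)$.

**Lemma 3.3.** *There is $K\ge3$ such that, for $z$ near $\bar z$ with $|p|\ge K$, equation (2.1) has a unique solution. It satisfies $d^+\le d/2$ and $\|z^+-z\|\le2d$, and either $r^+=0$ or $|p^+|\ge K$.*

**Proof.** Eliminating $\eta^+$ from (2.2) leaves the matrix $M_\eta-\sigma\Pi+O(d)$. It is nonsingular because $\|(M_\eta-\sigma\Pi)^{-1}\|\le C/\sigma$ for $|p|\geq3$.

By (3.4), $d^+\le Cd/(K-1)+o(\bar d)$. So $d^+\le d/2$ for large $K$, and (2.4) gives $\|z^+-z\|\le2d$.

By Taylor's formula and (2.1), $r^+\le C\sigma d$. By (2.7), $|\mu|d\le Cr$. Hence $r^+\le Cr/K\le r/2$ for large $K$. Since $\mu^+=\mu(1+o(1))$, we obtain $|p^+|\ge2^\theta(1-o(1))|p|\ge K$. $\square$

**Proposition 3.4.** *There is $\rho>0$ such that every $\delta\in(0,1/4]$ admits a neighborhood $U$ of $\bar z$ with the following property. For every run in $U$, one of the following holds for all large $k$:*

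1. *$d_{k+1}\le d_k/2$;*
2. *$s_k\ne0$, $\|\nu^k\|\le\rho$ and $|p_k|\le\delta$;*
3. *$s_k\ne0$, $\|\nu^k\|\le\rho$ and $|p_k-2|\le\delta$.*

**Proof.** Suppose that alternative 1 fails. By Lemma 3.3, $|p_k|<K$ for all $k$. Then (3.4) and (3.5) give
$$(1-p)s^+=s+o(\bar d),\qquad \|e^+\|\le C(\sigma\|e\|+\bar d^{\,2})=o(\bar d).\tag{3.6}$$

*Step 1: $\nu^k$ is eventually bounded.* If $|s_k|<\|e^k\|$ for all $k$, then $d^+=o(\bar d)$, which gives alternative 1. So $\|e\|\le|s|$ at some iterate.

At such an iterate, (3.6) gives $\bar d\le C|s^+|$, and hence $\|e^+\|\le|s^+|$. Both inequalities therefore persist. By (3.6) again, $\|\nu^+\|\le C_0(\sigma\|\nu\|+1)$, with $C_0$ independent of $U$. Thus $\|\nu^k\|\le\rho:=3C_0$ for large $k$.

*Step 2: a one-dimensional recursion.* We claim that, for these $k$,
$$p^+=f(p)+o(1),\qquad f(p)=p\,|1-p|^\theta.\tag{3.7}$$
It suffices to check this along any sequence of such steps with $(z,z^+)\to(\bar z,\bar z)$ and $p\to p_*$.

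We have $s/s^+\to1-p_*$ and $\mu^+=\mu+o(|s^+|)$. Consequently $p^+=p\,(r/r^+)^\theta+o(1)$, and (2.7) gives $r/r^+\le C|s/s^+|$. If $p_*\in\{0,1\}$, it follows that $p^+\to0=f(p_*)$. Otherwise $|s|+|s^+|=o(|\mu|)$, and (2.8) gives $r/r^+\to|1-p_*|$. This proves (3.7).

*Step 3: iteration of (3.7).* Choose $\epsilon\in(0,\delta/2)$ such that
$$f(p)\le p-2\epsilon\ \text{ on }[-K,-\delta]\cup[\delta/2,2-\delta],\qquad f(p)\ge p+2\epsilon\ \text{ on }[2+\delta,K].$$
Shrink $U$ so that the error in (3.7) is at most $\epsilon$.

If $p_k\le-\delta$ or $p_k\ge2+\delta$, the sequence later leaves $[-K,K]$, which is impossible. If $p_k\le2-\delta$ once, the sequence decreases until it is at most $\delta/2$. It then never exceeds $\delta$, because $f(p)\le p$ for $p\le2$. So alternative 2 or 3 holds. $\square$

We can now describe all slow runs. At a critical multiplier, let $t_-<0<t_+$ be the roots of $t^2+ct-\beta$.

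**Proposition 3.5.** *Every run in a sufficiently small neighborhood of $\bar z$ converges to a KKT pair. If the convergence is not Q-superlinear, then the limit multiplier is critical, $\|\nu^k\|\le\rho$ for large $k$, and one of the following holds.*

*(a) After replacing $v$ by $-v$ if necessary, $s_k>0$ for large $k$ and $t_k\to t_-$, where $t_-$ is evaluated at the limit.*

*(b) $p_k\to2$.*

**Proof.** Apply Proposition 3.4 with $\delta=1/4$. Under alternative 1, the run converges R-linearly by (2.4). Theorem 3.1, applied at the limit, shows that it converges Q-superlinearly.

Under alternative 2 or 3, $B$ has constant sign and is bounded away from zero. Since $\mu_k$ is bounded, (3.2) gives $\sum s_k^2/\sigma_k<\infty$. Hence $s_k\to0$, $\eta^k$ converges, and $\mu_k=p_k\sigma_k\to0$. So the run converges and its limit multiplier is critical. If it is not superlinear, Proposition 3.4 applied at the limit, with arbitrary $\delta$, gives $p_k\to0$ or $p_k\to2$.

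Suppose that $p_k\to0$. Then $s_{k+1}/s_k\to1$, so we may assume $s_k>0$. Since $B\to\beta>0$, the sequence $\mu_k$ eventually increases strictly to zero. Thus $t_k<0$. By (3.2) and (3.3),
$$t^+-t=h\big[(t-t_-)(t_+-t)+o(1+t^2)\big],$$
$$(\mu^+-t_-s^+)-(\mu-t_-s)=sh\big[\,|t_-|(t-t_-)+o(1+|t|)\big].$$

Fix $\delta>0$. If $|t_k-t_-|\ge\delta$ at a sufficiently large index, both right-hand sides have the sign of $t_k-t_-$. The inequality then persists, and $|\mu_k-t_-s_k|$ increases from there on. This contradicts $\mu_k,s_k\to0$. Hence $t_k\to t_-$. $\square$

Both kinds of slow runs are unstable.

**Theorem 3.6.** *There are a neighborhood $U$ of $\bar z$ and a union $\mathcal N$ of four Lipschitz hypersurfaces such that every run in $U$ either converges Q-superlinearly or eventually lies in $\mathcal N$.*

**Proof.** Complete $\mu$ to smooth coordinates $(\mu,\zeta)$ on $E$, centered at $0$. In each case of Proposition 3.5, we introduce coordinates $X=(\tau,\ell,\zeta,\nu)$ and work in the convex set
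$$\mathcal D_\varepsilon=\{|\tau|\le\varepsilon,\ \ell\le-1/\varepsilon,\ \|\zeta\|\le\varepsilon,\ \|\nu\|\le\rho\}.$$
We write $o_1$ for a function on $\mathcal D_\varepsilon$ that tends to zero uniformly, together with its first derivatives, as $\varepsilon\to0$.

*Step 1: coordinates for case (a).* Evaluate $t_\pm$ at $(0,\zeta)$, and put $\tau=t-t_-$ and $\ell=\log s$. By (2.8),
$$\sigma=\kappa s^{2\theta}\|t\Pi v+\mathcal F\|_*^\theta,$$
and the norm is bounded away from zero because $b\ne0$. So $\log h$ has bounded derivatives, and $\partial_\ell\log h=1-2\theta+o(1)$. In particular, $s,h,\sigma,\mu$ and $p$ are all $o_1$. Formulas (3.2) and (3.3) become
$$\tau^+=\tau+h\big[\tau(t_+-t_--\tau)+o_1\big],\qquad \ell^+=\ell+h\big[\tau-t_++o_1\big],$$
$$\zeta^+=\zeta+h\,o_1,\qquad \nu^+=G_a(\zeta)+o_1,$$
with $G_a$ smooth. In this case set $H=h$ and $2\gamma=t_+(0)-t_-(0)$.

*Step 2: coordinates for case (b).* Fix the sign of $s$, put $\ell=\log\mu$, and define $\tau$ by
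$$2\exp\tau=\frac{\mu}{\kappa\,(\mu|s|\,\|\Pi v\|_*)^\theta}.$$
Then $|s|/\mu$ equals $\mu^{(1-2\theta)/\theta}$ times a smooth function, so it is $o_1$. By (2.8), $p=2\exp\tau+o_1$, and $s,h,\sigma$ are $o_1$. By (3.2), $s$ changes sign at each step, and
$$\tau^+=\tau+\theta\log(2\exp\tau-1)+o_1,\qquad \ell^+=\ell+o_1,$$
$$\zeta^+=\zeta+o_1,\qquad \nu^+=G_b(\tau,\zeta)+o_1,$$
with $G_b$ smooth. In this case set $H=1$ and $\gamma=\theta$.

*Step 3: an invariant cone.* In both cases, the derivative of $X\mapsto X^+$ sends a vector $\dot X$ to a vector $\dot X^+$ with
$$\begin{aligned}
|\dot\tau^+-(1+2\gamma H)\dot\tau|&\le o(H)\|\dot X\|,\\
\|\dot\zeta^+\|&\le\|\dot\zeta\|+o(H)\|\dot X\|,\\
\|\dot\nu^+\|&\le C(|\dot\tau|+\|\dot\zeta\|)+o(1)\|\dot X\|,\\
|\dot\ell^+|&\le|\dot\ell|+CH(|\dot\tau|+\|\dot\zeta\|+\|\dot\nu\|)+o(H)\|\dot X\|.
\end{aligned}$$
For the last line in case (a), note that the coefficient of $\dot\ell$ is $1-h\big((1-2\theta)t_++o(1)\big)\in(0,1)$.

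Choose $\alpha\in(0,1)$ with $2C\alpha<1$ and $3C\alpha<\gamma$, and put
$$[\dot X]=\max\{\alpha^2|\dot\ell|,\ \|\dot\zeta\|,\ \alpha\|\dot\nu\|\}.$$
For a sufficiently small $\varepsilon$, which we now fix,
$$[\dot X]\le\dot\tau\quad\Longrightarrow\quad[\dot X^+]\le(1+\gamma H)\dot\tau\le\dot\tau^+.\tag{3.8}$$

*Step 4: the slow points form a graph.* Fix the case and the sign of $s$. Let $\mathcal N'$ be the set of points whose run stays in $\mathcal D_\varepsilon$ and has $\ell_k\to-\infty$. Suppose that distinct $X,\tilde X\in\mathcal N'$ satisfy $[\tilde X-X]\le\tilde\tau-\tau$.

Integrating (3.8) over the segments joining their iterates gives, for all $k$,
$$[\tilde X_k-X_k]\le\tilde\tau_k-\tau_k\le2\varepsilon,\qquad \tilde\tau_{k+1}-\tau_{k+1}\ge(1+\gamma\bar H_k)(\tilde\tau_k-\tau_k)>0,$$
where $\bar H_k$ is the mean of $H$ on the $k$th segment. These segments have bounded length and $\log H$ is Lipschitz, so $\bar H_k\asymp H(X_k)$.

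Moreover, $\sum H(X_k)=\infty$, because $\ell_k\to-\infty$ and $|\ell^+-\ell|\le CH$. Hence $\tilde\tau_k-\tau_k\to\infty$, a contradiction.

It follows that $|\tilde\tau-\tau|\le[\tilde X-X]$ on $\mathcal N'$, so $\mathcal N'$ is a Lipschitz hypersurface. Let $\mathcal N$ be the union over the two cases and the two signs. By Proposition 3.5, every run in a small enough $U$ that is not superlinear eventually lies in $\mathcal N$. $\square$

## 4 Attraction under Small Stabilization Parameters

We now show that the restriction on $\theta$ and condition (A2) are both needed. In the first two results, $\bar y$ is again a simple critical multiplier satisfying (A2). For $T,\varepsilon>0$, consider
$$\mathcal O(T,\varepsilon)=\{0<s<\varepsilon,\ \|\eta\|<\varepsilon,\ -3T<t<-2T,\ \|\nu\|<1\}.$$
This is a nonempty open subset of $\mathbb A$ whose closure contains $\bar z$.

**Theorem 4.1.** *Let $1/2<\theta\le1$. For every sufficiently large $T$ there is $\varepsilon>0$ such that the run from any point of $\mathcal O(T,\varepsilon)$ is uniquely defined, converges to a KKT pair with a critical multiplier, and satisfies $d_{k+1}/d_k\to1/2$.*

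**Proof.** Consider $z$ near $\bar z$ with $s>0$, $T\le|t|\le4T$ and $\|\nu\|\le\rho$, where $T,\rho\geq1$ are chosen below. We take $s$ small in terms of $T$ and $\rho$. The constants $C$ do not depend on $T$ or $\rho$, but those in $O(\cdot)$ may.

Put $\chi=s^{2\theta-1}\geq s$. By (2.7),
$$\sigma/s=O(\chi),\qquad s^2/\sigma\le C/(T+\|\nu\|).$$
Substitute $\xi^+=s(av+sJ\nu')$ and $\eta^+=\eta+s\omega$, and let $\Theta=1+|a|+\|\omega\|+\|\nu'\|$. After division by $s^2$, equations (2.3) and (2.2) give
$$\big\|(\sigma/s)\omega-(a-\tfrac12)b\big\|\le Cs\big((1+|a|)(1+\|\nu\|)+\|\nu'\|\big),\tag{4.1}$$
$$ta+(2a-1)c+\langle b,\omega\rangle=O(\chi)\Theta,\qquad \|\nu'\|\le C(1+|a|+\|\omega\|).\tag{4.2}$$

The component of (4.1) along $b$ gives $a-\frac12=O(\chi)\Theta$. Its orthogonal component bounds the part of $\omega$ orthogonal to $b$ by $C(1+|a|)+C\Theta/T$. Together with (4.2), this yields
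$$\Theta\le CT+C\Theta/T+O(\chi)\Theta.$$
So $\Theta\le CT$ when $T$ is large and $s$ is small. For the homogeneous system, the same estimates hold without the constant terms and force $(a,\omega,\nu')=0$. Hence the step exists and is unique.

We have obtained $a=\frac12+O(\chi)$ and $\langle b,\omega\rangle=-t/2+O(\chi)$. Passing to the frame at $\eta^+$ changes the components of $\xi^+$ by at most $Cs^2\|\omega\|$. Also, $\mu^+=\mu+s\langle b,\omega\rangle+O(s^2)$. Therefore
$$s^+/s=\tfrac12+O(\chi),\qquad t^+=t+O(\chi),\qquad \eta^+=\eta+O(s),\qquad \|\nu^+\|\le C_1T,$$
with $C_1\geq1$ independent of $T$ and $\rho$.

Take $\rho=C_1T$. Since $s$ decreases geometrically, the total changes in $t$ and $\eta$ are $O(\varepsilon^{2\theta-1})$ and $O(\varepsilon)$. For small $\varepsilon$, the assumed bounds thus hold for all $k$ by induction. It follows that $\eta^k$ converges, $\mu_k=t_ks_k\to0$, and $d_{k+1}/d_k\to1/2$. $\square$

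From the same starting points, a larger parameter gives fast convergence.

**Proposition 4.2.** *Let $0<\theta<1/2$. For every sufficiently large $T$ there is $\varepsilon>0$ such that the run from any point of $\mathcal O(T,\varepsilon)$ is uniquely defined and converges Q-superlinearly.*

**Proof.** Apply Lemma 3.2 with $\mathcal I=[-K,0]$. The limiting values of $A,B,N,G$ do not depend on $\nu$. So there is $\rho_1\ge1$ that bounds all four functions whenever $\|\nu\|\le\rho_1$ and $z$ is near $\bar z$.

Take $T>|t_-(0)|+1$ large in terms of $\rho_1$ and $K$. If $s>0$, $t\le-T$, $p\ge-K$ and $\|\nu\|\le\rho_1$, then (3.2) and (3.3) give
$$t^+\le t,\qquad 0<s^+<s,\qquad \|\eta^+-\eta\|\le s-s^+,\qquad\|\nu^+\|\le\rho_1.$$
So the run stays within $O(\varepsilon)$ of $\bar z$ as long as $p_k\ge-K$.

If $p_k<-K$ for some $k$, then Lemma 3.3 and Theorem 3.1 finish the proof. Otherwise $t_k\le-T$ and $p_k<0$ for all $k$, which excludes both cases of Proposition 3.5. $\square$

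Without (A2), no stabilization rule helps, however it depends on the iterates.

**Example 4.3.** Let $\varphi(x)=x^2/2+x^3/3$, $\Phi(x)=x^2/2$ and $g=\delta_{\{0\}}$. Every $y\in\mathbb R$ is a multiplier at $\bar x=0$, and the SOSC holds for $y>-1$. The only critical multiplier is $\bar y=-1$. It is simple but violates (A2).

For $x>0$ and any $\sigma>0$, put $t=(1+y)/x$ and $a=2\sigma/(2\sigma+x)\in(0,1)$. If $-1<t<0$, solving (1.2) gives
$$x^+=\frac{x}{2+at},\qquad t^+=t\big(1+a(1+t)\big),\qquad 1+t^+=(1+t)(1+at).$$
Hence $-1<t^+<0$ and $x/2<x^+<x$. So the open cone $\{-x<1+y<0\}$ is invariant under all positive parameters.

If the $\sigma_k$ are bounded, then $x^k\to0$, since otherwise $a_k$ and hence $x^{k+1}/x^k$ would stay bounded away from $1$. Every such run converges to $(0,-1)$, and none does so superlinearly.

## 5 Convergence Results

Theorem 3.6 concerns the tails of runs. To pass to starting points, we must exclude that the iteration collapses a set of positive measure into a null set. Let $\mathcal T(z)=z-(\nabla F(z)-\sigma(z)\Pi)^{-1}F(z)$ be the iteration map. For an open set $U\subset\mathbb A$, consider the following condition.

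**(A4)** The matrices $\nabla F-\sigma\Pi$ and $\nabla\mathcal T$ are nonsingular almost everywhere on $U\setminus F^{-1}(0)$.

For analytic data, this can be checked at a single point.

**Proposition 5.1.** *Let $\varphi,\Phi$ be real analytic, let $\theta<1/2$, and let $U\setminus F^{-1}(0)$ be connected. Suppose that $U$ contains a KKT pair $z^*\in\bar z+E$ with a noncritical multiplier. Suppose also that the derivative $S$ of $\nabla^2_{xx}L$ at $z^*$ along some $\xi=(\xi_x,\xi_y)\in Z$ is nonsingular, where $\xi_x=0$ or $\xi_y=0$. Then (A4) holds on $U$.*

**Proof.** After clearing denominators, both determinants are analytic on $U\setminus F^{-1}(0)$. So it suffices to find one point where neither vanishes.

Take $z=z^*+\lambda\xi$ with $\lambda\searrow0$, so that $\sigma\asymp\lambda^\theta$. In the splitting $Z\oplus E$, the matrix $\nabla F-\sigma\Pi$ has a uniformly nonsingular $Z$-block, the $E$-block $-\sigma I$, and off-diagonal blocks $O(\lambda)$. It is therefore nonsingular. By (2.4), $\Delta:=\mathcal T(z)-z=-\lambda\xi+o(\lambda)$.

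Differentiating (2.1) gives
$$(\nabla F-\sigma\Pi)\nabla\mathcal T=-\sigma\Pi-\nabla^3\mathcal L[\Delta]+\Pi\Delta\,(\nabla\sigma)^*.$$
Here $\lambda\nabla\sigma/\sigma\to\theta q$, where $q$ is the gradient of $\log\|\nabla F(z^*)\,\cdot\,\|_*$ at $\xi$. By homogeneity, $\langle q,\xi\rangle=1$.

On the right-hand side, divide the primal rows by $\lambda$ and the dual rows by $-\sigma$. The primal rows tend to $(S,\ S')$, where $S'=0$ if $\xi_x=0$. The dual rows tend to $(0,\ I)+\theta\xi_yq^*$. The limiting determinant is $\det S$ if $\xi_y=0$, and $(1+\theta)\det S$ if $\xi_x=0$. $\square$

We can now state the main result.

**Theorem 5.2.** *Let (A1) hold, let $\bar y$ be a simple critical multiplier satisfying (A2), and let $\sigma=\kappa r^\theta$. For every sufficiently small open neighborhood $U$ of $\bar z$ in $\mathbb A$, the following hold.*

*(a) If $0<\theta<1/2$, every run that stays in $U$ converges to a KKT pair. If (A4) holds on $U$, then for almost every starting point in $U$ the run is uniquely defined while it stays in $U$, and it either leaves $U$ or converges Q-superlinearly. The second outcome occurs on a nonempty open set.*

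*(b) If $1/2<\theta\le1$, a nonempty open set of starting points gives runs that stay in $U$ and converge to critical multipliers with $d_{k+1}/d_k\to1/2$.*

*If $\theta<1/2$, (A1) holds globally and (A4) holds on $\mathbb A$, then the following is true for almost every starting point in $\mathbb A$. Whenever the run converges to a KKT pair whose multiplier is noncritical, or is simple and satisfies (A2), it converges Q-superlinearly.*

**Proof.** Part (b) is Theorem 4.1. The first and last assertions of (a) are Propositions 3.5 and 4.2.

Under (A4), $\mathcal T$ is a local diffeomorphism off a null set, so preimages of null sets under $\mathcal T$ are null. Hence almost every starting point gives a run that, while in $U$, avoids both this exceptional set and the set $\mathcal N$ of Theorem 3.6. This proves (a).

For the global statement, cover the KKT pairs whose multipliers are simple and satisfy (A2) by countably many neighborhoods from Theorem 3.6, and argue in the same way. At a noncritical limit, (2.4) gives $d_{k+1}=O(d_k^{1+\theta})$, and Theorem 3.1 applies. $\square$

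Conditions (A2) and (A4) depend on how the objective is split between $\varphi$ and $g$. A nonpolyhedral modeling function allows us to enforce both. Put $\Xi(x)=(x,\frac12\|x\|^2)\in\mathbb R^{n+1}$ and
$$\tilde\varphi=\varphi-\tfrac12\|\Xi\|^2,\qquad \tilde\Phi=(\Phi,\Xi),\qquad \tilde g(q,q')=g(q)+\tfrac12\|q'\|^2.\tag{5.1}$$
Then $\tilde g$ is CPLQ and $\tilde\varphi+\tilde g\circ\tilde\Phi=\varphi+g\circ\Phi$. A multiplier $y$ at $\bar x$ corresponds to $(y,\Xi(\bar x))$.

**Corollary 5.3.** *Let $\varphi,\Phi$ be real analytic, let (A1) hold, and let $\bar y$ be any simple critical multiplier. Then the conclusions of Theorem 5.2(a) and (b) hold for the formulation (5.1), with no further assumption.*

**Proof.** Condition (A1) holds with $\mathcal Y\times\mathbb R^{n+1}$ and $Q\oplus I$. The Hessian of the new Lagrangian at the KKT pair is $\nabla^2_{xx}L(\bar z)-\nabla\Xi(\bar x)^*\nabla\Xi(\bar x)$. So the new system (2.5) consists of the old one and the equation $w'=\nabla\Xi(\bar x)u$ for the new dual component.

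The objects $E$ and $\Psi$ are unchanged apart from added zero components. The multiplier is therefore still simple. Since $u\ne0$ implies $w'\ne0$, it now satisfies (A2). In particular, $\dim Z\ge2$.

By (2.6), the zeros of $F$ in a small ball lie in $\bar z+E$, so their complement in the ball is connected. The ball contains noncritical pairs, namely those with $\mu\ne0$. The last dual coordinate vector belongs to $Z$, and the derivative of the Hessian along it is $I$. Proposition 5.1 gives (A4) for $\theta<1/2$. $\square$

**Example 5.4.** Apply (5.1) to the problem of Example 4.3. Then (A1) holds globally and the KKT pairs form a line in $\mathbb R^4$, so Proposition 5.1 gives (A4) on the whole space. For $\theta<1/2$ and almost every starting point, the run therefore converges Q-superlinearly if it converges at all. The open set that trapped every stabilization rule in the original formulation has disappeared.

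## 6 Concluding Remarks

At simple critical multipliers, the attraction of sSQP is caused by insufficient stabilization, once the problem is suitably formulated. Replacing $\sigma=r$ by $\sigma=r^\theta$ with $\theta<1/2$ reduces the set of starting points with slow convergence from one with nonempty interior to a null set. The price is that the guaranteed order at noncritical multipliers drops from $2$ to $1+\theta$.

As with saddle-avoidance results, Theorem 5.2 does not assert that every run converges, since iterates may leave the neighborhood of a critical multiplier. Combining it with a globalization strategy remains to be done. We have also not treated the borderline exponent $\theta=1/2$, nor points at which the graph of $\partial g$ has a kink. At critical multipliers that satisfy (A2) and (A3) but are not simple, Theorem 3.1 excludes merely linear convergence, and we do not know whether the sublinear runs start from a null set.
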